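# Exact Robustness and Velocity-Accuracy Limits, Uniform in the Number of Joints, for Modular Motion Control from Noisy Position Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much robustness and velocity accuracy can be guaranteed for coupled manipulator joints controlled from noisy position measurements alone. Each joint is modeled as a double integrator with unconstrained input. Its sensor error is at most $N$, and its uncertain acceleration is at most $D+c\|v\|_\infty^2$, where $v$ collects the velocity errors of all joints and $N,D>0$, $c\ge0$ are known. Controllers are deterministic and causal, and initial position errors are bounded. For exponential error bounds whose constants do not depend on the number of joints, it is proved that (1) position and velocity tracking is possible if and only if $cN<1/8$; (2) the infimal radius of the velocity error is $\sqrt{8ND/(1-8cN)}$, and identical non-communicating joint controllers approach it; and (3) when only velocity is controlled, the centralized threshold rises to $1/4$, while the non-communicating threshold remains $1/8$. One bit, broadcast once, closes this gap. For a fixed number of joints the threshold is only bracketed; for three joints it lies between $1/8$ and $1/2$.

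**Note to Practitioners**—Modular control aims at guarantees that survive the addition of joints. If a guarantee rests only on magnitude bounds for sensor errors and coupling forces, there is a velocity accuracy that no tuning, adaptation, or communication can improve. This paper gives that accuracy by a formula and constructs a controller that approaches it. With precise encoders $cN$ is small, so the accuracy formula matters more than the threshold. The results are worst-case statements. The controller assumes an ideal current loop and has not been tested on hardware.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $n_a$ | Number of joints |
| $x_k,\ v_k$ | Position and velocity errors of joint $k$ |
| $N,\ \rho$ | Bounds on sensor noise and uncertainty |
| $\xi_k,\ z_k$ | Motion and measurement with the effect of the input removed |
| $w_k$ | Time integral of the input |
| $R_4,\ R_8$ | Critical velocity radii |
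| $\Vert\cdot\Vert$ | Maximum norm over the joints |

## I. Introduction

### A. Background Context

Shahna, Bahari, and Mattila [1] proposed robust subsystem-based adaptive control for heavy-duty manipulators driven by electromechanical linear actuators (EMLAs). An observer reconstructs each joint's velocity from its position sensor, and every joint runs a law of the same form. Their Theorems 1 and 2 assert exponential convergence of the tracking error to a ball, first for one joint and then for any number of joints.

Three features of that analysis invite improvement. Sensor noise is placed in the state equation, so the measured position is exact. The observer's uncertainty is bounded by a function of the measurement and time. Finally, the velocity is assumed bounded beforehand. In a manipulator, however, noise corrupts the measurement itself, and Coriolis and centrifugal forces grow quadratically with the unmeasured velocities of all joints. This paper asks how far a guarantee of the same form extends to that setting.

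### B. Literature Review and Control Challenges

*1) Bounded Sensor Noise:* Limits on differentiation go back to Landau [2] and, in control, to Levant [3]. The closest work is that of Seeber and Haimovich [4], [5]. For a constant acceleration bound $L$, they showed that the best worst-case velocity estimation error is $2\sqrt{NL}$ for causal differentiators and $2\sqrt{2NL}$ for exact ones. The finite-difference estimate and the indistinguishable parabolic motions used below come from [4]. Finite differences in feedback were studied in [6], and a recent closed-loop lower bound for a sampled double integrator appears in [7]. Here the acceleration bound is not fixed: it depends on the error that the controller leaves.

*2) Dependence on Unmeasured Velocities:* Mazenc, Praly, and Dayawansa [8] showed that output feedback can fail when unmeasured states escape while the output stays bounded. For second-order systems, their obstruction requires faster than quadratic growth. Quadratic mechanical terms admit global observers and position-only tracking designs [9], [10]. Freeman [11] showed that sensor errors can destroy global stabilizability, and Xie and Guo [12] initiated the search for exact limits on the uncertainty that feedback tolerates. These works do not give the critical size of quadratic coupling under bounded noise.

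*3) Interaction Among Joints:* Substituting $L=D+c\|v\|^2$ into a differentiator bound suggests a small-gain condition, but does not prove it necessary. The extremal error in [4] lasts only an instant. Moreover, a centralized controller could let all joints drift while the coupling is strong and recover their positions while it is weak. A lower bound must exclude every such schedule.

### C. Paper Contributions and Organization

The results concern the double-integrator model, known magnitude bounds, and deterministic position-only controllers of Section II. The first three concern guarantees that are uniform in $n_a$.

- Tracking is possible exactly when $cN<1/8$. The infimal velocity radius is found, and a modular controller approaches it.
- For velocity control alone, the centralized threshold is exactly $1/4$ and the infimal radius is again found. One broadcast bit suffices to approach both.
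- Without communication, $cN>1/8$ forces an overshoot exponential in $n_a$. Modularity therefore halves the tolerable coupling in velocity control.
- For each fixed $n_a$, including $n_a=1$, the threshold is finite.

The main new tool is a sharp averaged inequality for motion under a time-varying acceleration (Lemma 2). Section II gives the model, Section III the controller, and Section IV the lower bounds. The appendices contain the remaining proofs.

## II. System Modeling of the Coupled Joints

### A. Motion Dynamic Modeling

In the motion level of [1], the commanded $q$-axis current enters the velocity equation directly. Scale this input, subtract the reference, and collect all uncompensated terms in $F_k$. With exact kinematics, the errors satisfy

$$\dot x_k=v_k,\qquad \dot v_k=u_k+F_k,\qquad y_k=x_k+\nu_k,\qquad k=1,\dots,n_a. \tag{1}$$

**Assumption 1** Each $\nu_k$ is measurable and $|\nu_k(t)|\le N$, where $N>0$.

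**Assumption 2** Each $F_k$ is measurable and, almost everywhere,

$$|F_k(t)|\le\rho(\|v(t)\|). \tag{2}$$

The function $\rho$ is continuous and nondecreasing, $\rho(0)=D>0$, and $\rho(s)/s^2$ decreases strictly on $(0,\infty)$ to a limit $c\ge0$.

For $\kappa\in\{4,8\}$ with $\kappa cN<1$, let $R_\kappa$ be the unique positive solution of $R^2=\kappa N\rho(R)$. If $\kappa cN\ge1$, put $R_\kappa=\infty$. In both cases, $s^2<\kappa N\rho(s)$ for $0\le s<R_\kappa$. For $\rho(s)=D+cs^2$ and $\kappa cN<1$,

$$R_\kappa=\sqrt{\frac{\kappa ND}{1-\kappa cN}}. \tag{3}$$

Assumption 2 also allows a linear term, which accounts for viscous friction and moving references.

**Remark 1** Like the observer of [1], the controllers here measure positions only. Current measurements and current-dependent uncertainties are outside the model. The lower bounds use the whole class (2), so they do not restrict designs that exploit further structure, such as energy conservation.

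### B. Controllers and Control Objective

Put $w_k(t)=\int_0^tu_k$ and $U_k(t)=\int_0^tw_k$. Define the *free motion* $\xi_k=x_k-U_k$ and the *record* $z_k=y_k-U_k$. Then

$$\ddot\xi_k=F_k,\qquad z_k=\xi_k+\nu_k,\qquad v_k=\dot\xi_k+w_k. \tag{4}$$

A controller knows its own input, so $y$ and $z$ carry the same information. Accordingly, a *controller* is any deterministic causal map from locally bounded measurable records $z$ to locally integrable inputs $u$. It may be nonlinear, adaptive, and time-varying. It is *modular* if each $u_k$ depends only on $z_k$ and time. A *run* is a closed-loop solution satisfying Assumptions 1 and 2 on an interval beginning at $0$.

**Definition 1** A controller *holds the velocity within $R$* if, for each $X_0$, there are $C,\gamma>0$ such that every run with $\|x(0)\|\le X_0$ satisfies

$$\|v(t)\|\le R+C(1+\|v(0)\|)e^{-\gamma t}. \tag{5}$$

It *tracks within $(X,R)$* if, in addition,

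$$\|x(t)\|\le X+C(1+\|v(0)\|)e^{-\gamma t}. \tag{6}$$

A family of controllers, one for each $n_a$, has either property *uniformly* if the constants do not depend on $n_a$.

These bounds follow from the stability notion of [1, Definition 1], read in the maximum norm. The restriction on $x(0)$ reflects the finite stroke of an EMLA. Initial velocities are unrestricted.

## III. Observer-Based Modular Control up to the Limit

### A. Velocity Observer

The design has a *position mode*, with $\kappa=8$, and a *velocity mode*, with $\kappa=4$. Suppose $\kappa cN<1$, fix $R>R_\kappa$, and set

$$q_0=\frac{\kappa N\rho(R)}{R^2}<1,\qquad q=\frac{1+q_0}{2},\qquad \eta=(1-q)N,\qquad \lambda=\frac3\eta .$$

By Assumption 2,

$$\rho(s)\le \frac{q_0s^2}{\kappa N}\qquad(s\ge R). \tag{7}$$

Let $c_0=q/(4N)$ and $\Omega=4N+\eta$, so that $c_0\Omega=q(5-q)/4<1$. Put $\Lambda=2+5/(1-c_0\Omega)$ and choose $K$ with

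$$K>\Lambda e^\Lambda/c_0,\qquad (1-8N/K)^2\ge q_0/q. \tag{8}$$

In particular, $K>8Ne^\Lambda$. For $t>0$, define an envelope, a window, and a velocity estimate:

$$W(t)=\max\{R,K/t\},\qquad \tau(t)=\frac{4N}{W(t)},\qquad \hat v_k=w_k+\frac{z_k(t)-z_k(t-\tau)}{\tau}. \tag{9}$$

If $|F_k|\le L$ on $[t-\tau,t]$, Taylor's formula gives, as in [4, Lemma 4.3],

$$\tilde v_k:=v_k-\hat v_k=b_k-\frac{\nu_k(t)-\nu_k(t-\tau)}{\tau},\qquad |b_k|\le\frac{L\tau}2. \tag{10}$$

### B. Control Signal Design

A joint remains inactive until its record varies by more than noise can explain, or until a deadline passes. Below, $\operatorname{osc}$ denotes supremum minus infimum, and $\operatorname{sat}$ clips to $[-1,1]$.

**Algorithm 1** (control of joint $k$)

1. Let $t_k=\min\{N/R,\ \inf\{t:\operatorname{osc}_{[0,t]}z_k>2N+\eta\}\}$.
2. In velocity mode, replace every $t_k$ by $\min_jt_j$. This takes one broadcast by the first joint to activate.
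3. Set $a_k=-\frac R4\operatorname{sat}(y_k/N)$ in position mode and $a_k=0$ in velocity mode.
4. Apply $u_k=0$ for $t\le t_k$, and $u_k=-\lambda W(\hat v_k-a_k)$ for $t>t_k$.

In every run $t_k>0$, since $\xi$ is continuous. For a record with $t_k=0$, set $u_k=0$. Given the record, Step 4 is a differential equation for $(U_k,w_k)$ that is Lipschitz in these variables, so the controller is well defined. An active joint satisfies

$$\dot v_k=-\lambda W(v_k-\tilde v_k-a_k)+F_k. \tag{11}$$

### C. Stability Analysis

The following lemma, proved in Appendix A, limits the motion that can remain hidden before activation. It is a maximum-norm relative of Fáry's bound on the length of a confined curve [13].

**Lemma 1** On a compact interval, let $V=\|\dot x\|>0$, $|\ddot x_k|\le c_0V^2$, and $\operatorname{osc}x_k\le\Omega$ for all $k$. If $c_0\Omega<1$, then

$$c_0\int V\,dt\le 2+\frac5{1-c_0\Omega}.$$

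**Theorem 1** Consider (1) under Assumptions 1 and 2.

(a) If $cN<1/8$ and $R>R_8$, the position mode is modular and tracks uniformly within $(6N,R)$.

(b) If $cN<1/4$ and $R>R_4$, the velocity mode uniformly holds the velocity within $R$.

**Proof** *Step 1: Initial interval.* Let $S=\max\{R,\|v\|\}$, $S_0=S(0)$, and $t_*=\eta/(2S_0)$. Before the first activation, (7) gives $\dot S\le S^2/(4N)$. Hence $S\le2S_0$ as long as $t\le2N/S_0$. Before $t_*$, every joint therefore moves less than $\eta$. Since also $t_*<N/R$, no joint activates before $t_*$, and $\|v\|\le2S_0<W$ on $(0,t_*]$.

*Step 2: Invariance of the envelope.* Suppose that $t$ is the first time at which $|v_k(t)|=W(t)$ for some $k$. For $t'\le t$, we have $2\tau(t')\le8Nt'/K$. Thus (7) and (8) give

$$|F_k|\le L(t'):=\frac{qW(t')^2}{\kappa N}\quad\text{on }[t'-2\tau(t'),t']. \tag{12}$$

There are three cases.

First, let $t>t_k$. By (10) and (12), $|\tilde v_k|\le W/2+2qW/\kappa$ up to time $t$. In either mode,

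$$|\tilde v_k|+|a_k|\le\Big(1-\frac{1-q}4\Big)W.$$

Shortly before $t$, the joint is active and $|v_k|\ge(1-(1-q)/8)W$. There, (11) yields almost everywhere

$$\frac{d|v_k|}{dt}\le-\frac{\lambda(1-q)}8W^2+\frac{W^2}{4N}=-\frac{W^2}{8N}<-\frac{W^2}K\le\dot W.$$

So $|v_k|-W$ is decreasing and cannot reach zero at $t$.

Second, let $t\le t_k$ in position mode. Then $\operatorname{osc}_{[0,t]}x_k\le\Omega$ and $\ddot x_k=F_k$. Taylor's formula over a window of length $2\tau$ gives the contradiction

$$|v_k(t)|\le\frac\Omega{2\tau}+L\tau=\Big(\frac12+\frac{1-q}8+\frac q2\Big)W<W.$$

Third, let $t\le t_k$ in velocity mode. All joints are inactive, so every $x_j$ has oscillation at most $\Omega$. Since $t\le N/R$, we have $\|v(t)\|=K/t>e^\Lambda R$. Let $[t',t]$ be the maximal interval ending at $t$ on which $\|v\|\ge R$. There, $|\ddot x_j|\le c_0\|v\|^2$, and Lemma 1 gives $c_0\int_{t'}^t\|v\|\le\Lambda$.

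Because $|\frac d{dt}\ln\|v\||\le c_0\|v\|$, it follows that $\|v\|\ge e^{-\Lambda}K/t>R$ on $[t',t]$. Hence $t'=0$ and $c_0e^{-\Lambda}K\le\Lambda$, contrary to (8).

Consequently, $\|v(t)\|\le\min\{W(t),2KS_0/\eta\}$. Since $W=R$ after $T_0=K/R$, this proves (5) in both modes.

*Step 3: Position.* In position mode, for $t\ge T_0$, define

$$P_k=x_k+\frac1\tau\int_{t-\tau}^t\nu_k+\frac{v_k}{\lambda R}.$$

Then $|P_k-x_k|\le2N$ and $|P_k-y_k|\le3N$. Equations (10)–(12) give

$$\dot P_k=a_k+b_k+\frac{F_k}{\lambda R},\qquad |b_k|\le\frac{qR}4,\qquad \frac{|F_k|}{\lambda R}\le\frac{(1-q)R}8=:\omega.$$

Whenever $|P_k|\ge4N$, we have $a_k=-\frac R4\operatorname{sign}P_k$, so $|P_k|$ decreases at rate at least $\omega$. Therefore

$$\|x(t)\|\le6N+\max\{0,\ \|x(T_0)\|-\omega(t-T_0)\}.$$

Steps 1 and 2 show that $\|x\|\le X_0+\eta+K\ln\frac{2KS_0}{\eta R}$ on $[0,T_0]$. The inequality $\max\{0,r\}\le Ke^{r/K}$ now gives (6) with $\gamma=\omega/K$. None of the constants depends on $n_a$. ∎

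## IV. Lower Bounds

### A. Averaged Velocity Inequality

Let $h:\mathbb R\to[h_0,h_1]$ be measurable, with $h_0>0$. For each $t$ and $A>0$, exactly one motion $d$ starts from rest at $0$ at an earlier time, obeys $\ddot d=h$, and has $d(t)=A$. Denote its velocity at time $t$ by $G(t,A)$. Starting earlier increases both distance and velocity, so $G$ increases with $A$.

**Lemma 2** For every bounded interval $I$,

$$\int_IG(t,A)\,dt\ \ge\ \int_I\sqrt{2A\,h(t)}\,dt-\frac A2\ln\frac{h_1}{h_0}. \tag{13}$$

The proof is in Appendix B. Equality holds for constant $h$. The correction does not depend on the length of $I$, which is why scheduling the coupling cannot help a controller in the long run.

### B. Limit for All Controllers

**Theorem 2** Consider (1) under Assumptions 1 and 2.

(a) Let $0<R<R_8$ and $0<X<\infty$. There are $n_0$ and $T$ with the following property. For every $n_a\ge n_0$, every controller, and every initial state, some run has $\|x\|>X$ or $\|v\|>R$ at some time in each interval $[mT,(m+1)T]$, $m=0,1,\dots$.

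(b) If $0<R<R_4$, the same holds with the conclusion $\|v\|>R$.

**Proof** It suffices to force one violation in time $T$ after an arbitrary past, since the construction can then be repeated. Shift its starting time to $0$. The idea is that the joints take turns at being fast, and the fast joint makes the forces on all the others admissible.

*(a) Step 1: Constants.* Choose $A\in(0,2N)$ and $\delta>0$ such that

$$2\sqrt{A\rho(s)}\ge s+\delta\qquad(0\le s\le R). \tag{14}$$

Put $L=\rho(R)$ and $\epsilon=N-A/2$. Choose $\Delta>0$ and then an integer $M$ such that

$$2\sqrt{LA}\,\Delta+L\Delta^2\le\epsilon,\qquad \delta M\Delta>2X+N\ln(L/D). \tag{15}$$

Let $s_i=\sqrt{A/D}+i\Delta$, $I_i=[s_i,s_{i+1})$, $T=s_M$, and $n_0=M+1$.

A function $\ell:[0,T]\to[D,L]$ will be built interval by interval, starting with $\ell=D$ on $[0,s_0)$. Let $\pi_k$ solve $\ddot\pi_k=\ell$ with the initial data of $\xi_k$. If the force on joint $k$ reverses from $+\ell$ to $-\ell$, then $\xi_k=\pi_k-d$, where $d$ starts from rest and $\ddot d=2\ell$.

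*Step 2: Records.* On $[0,s_0)$, use the records $z_k=\pi_k-N+\epsilon$. One new joint will be selected for each $I_i$. After its interval, a selected joint has $F_k=\nu_k=0$. Every joint not selected for an earlier interval receives on $I_i$ the record

$$z_k(t)=\pi_k(s_i)+(t-s_i)\dot\pi_k(s_i)-N+\epsilon.$$

Whatever values $\ell$ takes on $I_i$, (15) gives $N-\epsilon\le\pi_k-z_k\le N$. Hence this record is consistent with every motion $\pi_k-d$ for which

$$0\le d\le A+\epsilon. \tag{16}$$

All records on $I_i$ depend only on earlier choices. By causality, they determine $w$ on $I_i$.

*Step 3: Selection.* Among the unselected joints, select a joint $j$ minimizing $\int_{I_i}(w_j+\dot\xi_j(0))\,dt$. Declare that its force reversed at the time for which $d(s_i)=A$. This time is nonnegative because $\ell\ge D$. The declaration changes no earlier record or input. It also changes no earlier value of $\ell$, since those values depend only on previously selected joints.

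On $I_i$, define

$$\ell=\rho(\min\{R,V\}),\qquad V=|w_j+\dot\xi_j|,\qquad \ddot\xi_j=-\ell. \tag{17}$$

This differential equation has a continuous bounded right-hand side, so it has a solution. Since $\dot d(s_i)\le2\sqrt{LA}$, (15) implies (16) throughout $I_i$.

Joints that are never selected follow $\pi_k$. Every force has magnitude at most $\ell\le\rho(\|v\|)$, and every sensor error is at most $N$. The construction is therefore a run.

*Step 4: Contradiction.* Suppose that $\|x\|\le X$ and $\|v\|\le R$ on $[0,T]$. Then $\ell=\rho(V)$ on $I=[s_0,T)$. Some joint $k_0$ is never selected. The selection rule gives

$$\int_{I_i}v_j\le\int_{I_i}v_{k_0}-\int_{I_i}\dot d.$$

Take $h=2\ell$, extended by $2D$ outside $[0,T]$. On $I_i$ we have $d\ge A$, so $\dot d\ge G(t,A)$. Summing over $i$ and using $\int_Iv_{k_0}\le2X$ yields

$$\int_IV\ge\int_IG(t,A)\,dt-2X.$$

On the other hand, (13) and (14) give

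$$\int_IG(t,A)\,dt\ge\int_IV+\delta M\Delta-N\ln(L/D). \tag{18}$$

These two inequalities contradict (15).

*(b)* Replace (14) by $\sqrt{2A\rho(s)}\ge s+\delta$, take $X=0$ in (15), and let $s_i=2\sqrt{N/D}+\sqrt{2A/D}+i\Delta$. Now put $\pi_k=\xi_k(0)+t\dot\xi_k(0)$, and give unselected joints the record $z_k=\pi_k$. Let $\psi$ move from rest at $0$ to rest at $-N$ in time $2\sqrt{N/D}$, with $|\ddot\psi|\le D$, and then remain there.

For $I_i$, select any unselected joint $j$ and a sign such that $\pm\int_{I_i}(w_j+\dot\xi_j(0))\ge0$. Declare that $\xi_j=\pi_j\pm(\psi+d)$, where $d$ starts from rest, $\ddot d=\ell$, and $d(s_i)=A$. This $d$ starts after $\psi$ has stopped. Define $\ell$ by (17), with $\ddot\xi_j=\pm\ell$.

Since $d\le A+\epsilon\le2N$, the record is consistent, and we again obtain a run. The choice of sign gives $\int_IV\ge\int_IG(t,A)\,dt$, now with $h=\ell$. If $\|v\|\le R$ throughout, (18) holds as well, contradicting (15). ∎

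### C. Cost of Modularity

**Theorem 3** Consider (1) under Assumptions 1 and 2, with $cN>1/8$. There is $\beta>0$, depending only on $c$ and $N$, such that every modular controller satisfying (5) for $X_0=2N$ has $C\ge e^{\beta n_a}$.

**Proof** Put $\mu=R+C$. Any record with $\|z\|\le N$ occurs in a run with $\xi=0$, and in that run $v=w$. Hence

$$\|z\|\le N\text{ on }[0,t)\quad\Longrightarrow\quad\|w(t)\|\le\mu. \tag{19}$$

For a modular controller, this implication holds for each joint separately.

Choose $c'\in(1/(8N),c)$, and put $\alpha=(c-c')/2$ and $\delta=4N-1/(2c')>0$. Let $\phi$ be the $C^1$ function that equals $-2N$ up to $-1/c'$, has $\phi''=c'$ on $[-1/c',0]$, and has $\phi'=1$ on $[0,\delta]$. Then $\phi(\delta)=2N$.

For large $S$, let $\dot\sigma=Se^{\alpha\sigma}$ with $\sigma(0)=0$. While $\sigma\le k\delta$, set

$$\xi_k=\phi(\sigma-(k-1)\delta),\qquad z_k=\xi_k/2.$$

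Thus $|z_k|=|\nu_k|\le N$. Afterward, set $F_k=\nu_k=0$.

As long as $\sigma\le n_a\delta$, some joint has $\dot\xi_k=\dot\sigma$ and $|w_k|\le\mu$. Hence $\|v\|\ge\dot\sigma-\mu$. Since $\ddot\sigma=\alpha\dot\sigma^2$, for sufficiently large $S$ all joints satisfy

$$|F_k|\le(c'+\alpha)\dot\sigma^2\le c(\dot\sigma-\mu)^2\le\rho(\|v\|). \tag{20}$$

This is a run with $\|x(0)\|\le2N$ and $\|v(0)\|=S$. At $\sigma=n_a\delta$, (5) gives $Se^{\alpha\delta n_a}-\mu\le R+C(1+S)$. Letting $S\to\infty$ proves the claim with $\beta=\alpha\delta$. ∎

Table I collects the consequences of Theorems 1–3.

**Table I. Guarantees that are uniform in $n_a$**

| Objective | Controllers | Possible | Impossible | Infimal $R$ |
|---|---|---|---|---|
| Position and velocity | Centralized or modular | $cN<1/8$ | $cN\ge1/8$ | $R_8$ |
| Velocity | Centralized or one bit | $cN<1/4$ | $cN\ge1/4$ | $R_4$ |
| Velocity | Modular | $cN<1/8$ | $cN>1/8$ | In $[R_4,R_8]$ |

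**Remark 2** For $\rho\equiv D$, the radii $R_4$ and $R_8$ equal the two constants of [4]. Thus keeping the position bounded costs the same factor $\sqrt2$ as exact differentiation, however large the permitted position error is.

### D. Fixed Number of Joints

**Theorem 4** Consider (1) under Assumptions 1 and 2. No controller holds the velocity within any finite $R$ if

$$n_a\ge2\ \text{ and }\ cN>\frac{n_a+1}{4(n_a-1)},\qquad\text{or}\qquad n_a=1\ \text{ and }\ cN>8.$$

The proof is in Appendix C. For three joints, the number simulated in [1], Theorems 1 and 4 place the threshold in $[1/8,1/2]$.

## V. Conclusion

This paper studied deterministic position-only control of coupled double integrators under known bounds on noise and uncertainty. For guarantees independent of the number of joints, the findings are as follows:

- A tracking guarantee of the form in [1] extends to quadratic velocity coupling exactly when $cN<1/8$.
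- Its velocity radius can approach $R_8$ and cannot be smaller. Communication improves neither limit.
- For velocity control alone, communication doubles the tolerable coupling, and one bit is enough.

The exact threshold for fixed $n_a$ and the best position radius compatible with a given $R$ remain open. So do the boundary case and the exact radius in the last row of Table I.

## Appendix A: Proof of Lemma 1

Use $\sigma=c_0\int V\,dt\in[0,\Sigma]$ as the independent variable, and assume $\Sigma>2$. With $v_k=\dot x_k$,

$$\Big|\frac{dv_k}{d\sigma}\Big|\le V,\qquad c_0\frac{dx_k}{d\sigma}=\frac{v_k}V.$$

Thus $\ln V$ is $1$-Lipschitz in $\sigma$. For $\sigma\in[1,\Sigma-1]$, choose $k$ with $|v_k(\sigma)|=V(\sigma)$. Its displacement over $[\sigma-1,\sigma+1]$ gives

$$c_0\Omega\ge\int_{-1}^1\frac{V(\sigma)-\left|\int_0^rV(\sigma+p)\,dp\right|}{V(\sigma+r)}\,dr. \tag{21}$$

For $|r|\le1$, put $\Psi(r)=\int_1^{\Sigma-1}V(\sigma)/V(\sigma+r)\,d\sigma$. Ratios of values of $V$ at distance at most $1$ are at most $e$. Shifting the integration interval therefore shows that

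$$\int_1^{\Sigma-1}\frac{V(\sigma+p)}{V(\sigma+r)}\,d\sigma\le\Psi(r-p)+e\qquad(|p|,|r|,|r-p|\le1). \tag{22}$$

Integrate (21) over $\sigma$ and apply (22):

$$(\Sigma-2)c_0\Omega\ge\int_{-1}^1\Psi(r)\,dr-\int_{-1}^1(1-|r|)\Psi(r)\,dr-e=\int_0^1r\,[\Psi(r)+\Psi(-r)]\,dr-e.$$

By (22) and $a+1/a\ge2$, we have $\Psi(r)+\Psi(-r)\ge2(\Sigma-2)-e$. Hence $(\Sigma-2)(1-c_0\Omega)\le3e/2<5$. ∎

## Appendix B: Proof of Lemma 2

Let $H''=h$. Both $H$ and its Legendre transform $H^*$ are $C^1$, and their derivatives are mutually inverse. If the motion defining $G(t,A)$ starts at $t-r$, then $p=H'(t-r)$ satisfies

$$H(t)+H^*(p)-tp=A,\qquad G=H'(t)-p.$$

The left side of the first equation has partial derivative $-r\ne0$ in $p$ and $G$ in $t$. By the implicit function theorem, $p$ is $C^1$, with $\partial_tp=G/r$ and $\partial_Ap=-1/r$. Therefore, for almost every $t$,

$$\partial_tG+G\,\partial_AG=h. \tag{23}$$

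The identity $\frac12\dot d^2=\int h\dot d\,dt$ gives $\sqrt{2h_0A}\le G\le\sqrt{2h_1A}$. Thus $\ln G(\cdot,A)$ has oscillation at most $m=\frac12\ln(h_1/h_0)$.

Put $\Gamma(A)=\int_IG\,dt+mA$. Dividing (23) by $G$ and integrating over $I$ gives $\int_Ih/G\le\Gamma'(A)$. By the Cauchy–Schwarz inequality,

$$\Big(\int_I\sqrt h\Big)^2\le\int_IG\cdot\int_I\frac hG\le\Gamma(A)\Gamma'(A).$$

Integrating in $A$ from $\Gamma(0^+)=0$ yields $\Gamma(A)\ge\sqrt{2A}\int_I\sqrt h$, which is (13). ∎

## Appendix C: Proof of Theorem 4

Suppose that (5) holds for $X_0=2N$, and put $\mu=R+C$.

*1) At Least Two Joints:* The construction hides a finite escape, in the spirit of [8]. Write $n=n_a$. Choose $c'\in(0,c)$ with $(n+1)/(c'(n-1))\le4N$, and put $p=2n/(c'(n-1))$. Define a $C^1$ function by

$$\phi(s)=s-\frac p{2n}\ \text{ on }[0,p/n],\qquad \phi''=-c'\ \text{ on }[p/n,p],\qquad \phi(s+p)=-\phi(s).$$

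Then $|\phi'|\le1$ and $\max|\phi|=p/(2n)+1/(2c')\le2N$.

With $\alpha$ and $\sigma$ defined as in Theorem 3, set $\xi_k=\phi(\sigma-kp/n)$ and $z=\xi/2$. At every time, some joint has $|\phi'|=1$. Since $\|z\|\le N$, (19) applies without modularity and gives $\|v\|\ge\dot\sigma-\mu$. For large $S$, (20) shows that this is a run. Its velocity is unbounded in finite time, contradicting (5).

*2) One Joint:* Choose $\theta>1$ with $8\theta^2\le cN$. A *pair of size $g$* consists of two runs from the zero state, with the same record up to some time, whose velocities then differ by $g$ and whose positions differ by at most $4\theta^2/c$. Applying the forces $\pm D$ briefly, with zero record, produces such a pair for some $g>0$.

Given a pair, extend both free motions linearly for a time $\Delta=4\theta/(cg)$, and use their mean as the record. This determines $w$. The two velocities differ by $g$, so one of them, denoted by $v$, satisfies

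$$c\int v^2\,dt\ge cg^2\Delta/4=\theta g.$$

Replace that continuation by two continuations with the same record and with forces $F_\pm=\pm cv_\pm^2$. Then $v_-\le v\le v_+$, so $\frac d{dt}(v_+-v_-)\ge cv^2$. The difference reaches $\theta g$ within time $\Delta$. Stop when it first does.

Until then, the two new positions differ from each other, and from the replaced continuation, by at most $\theta g\Delta=4\theta^2/c$. Their sensor errors are at most

$$\frac12\Big(\frac{4\theta^2}c+\frac{4\theta}c\Big)+\frac{4\theta^2}c\le N.$$

They therefore form a pair of size $\theta g$. Iteration gives a pair of size greater than $2\mu$, whereas (5) requires $|v|\le\mu$ in every run from the zero state. ∎
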